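\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{Pr}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\opt}{\mathrm{opt}}

\title{A Short Proof for Stochastic Monotone Submodular\\ Maximization with Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximizing a monotone submodular function when each element is active at random and its state can be learned only by a query.
Maehara and Yamaguchi showed that, if the feasible domain has a \emph{uniform exchange property}, a few rounds of querying an optimistic solution reveal a good solution with high probability.

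We give a short, self-contained proof of their theorem.
It follows a single quantity, the ratio of the pessimistic optimum to the optimistic optimum, and uses no concentration inequality.
It treats linear and submodular objectives together, and gives the same approximation factors in fewer rounds.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and Motivation}

An instance of \emph{stochastic combinatorial optimization with queries} consists of a finite set $E$, an objective $f \colon 2^E \to \mathbb{R}_{\ge 0}$, a nonempty family $\D \subseteq 2^E$ of feasible sets, and a number $p \in (0,1)$.
Call a random subset \emph{$p$-random} if it contains each element independently with probability $p$.
The set $A \subseteq E$ of \emph{active} elements is $p$-random and hidden, and a \emph{query} to $e$ tells whether $e \in A$.
For $U \subseteq E$, write
\[
  \opt(U) = \max_{X \in \D} f(X \cap U).
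\]
The set $Q$ of queried elements has \emph{approximation factor} $\theta$ if
\begin{equation}\label{eq:factor}
  \opt(A \cap Q) \ge \theta \cdot \opt(A).
\end{equation}
Queries are made in rounds, and the number of rounds is the \emph{degree of adaptivity}.

Blum et al.~\cite{blum} introduced the model for unweighted matching.
They obtained the factor $1-\epsilon$ in expectation by querying one matching per round, for a number of rounds that depends only on $p$ and $\epsilon$.
Assadi, Khanna, and Li~\cite{akl} made this number polynomial in $1/p$ and $1/\epsilon$, and Behnezhad and Reyhani~\cite{br} extended the result of Blum et al.\ to weighted matching.

Maehara and Yamaguchi asked which other problems admit such strategies.
They treated packing integer programs by LP duality in \cite{my-pip}.
In \cite{my} they found an exchange property of $\D$ that suffices for every monotone submodular objective.
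The purpose of this paper is to simplify the proof of the latter result.

\subsection{Our Contribution}

\subsubsection{Uniform Exchange Maps and the Main Theorem}

The definitions and the strategy below are those of \cite{my}.
Let $\alpha > 0$ and $\beta \ge 0$.
An \emph{exchange map} between $X, Y \in \D$ assigns to each $R \subseteq Y \setminus X$, possibly at random, sets $S(R) \subseteq R$ and $T(R) \subseteq X \setminus Y$ with $(X \cup S(R)) \setminus T(R) \in \D$.
It is \emph{$(\alpha,\beta)$-uniform} if, for a $p$-random $R \subseteq Y \setminus X$,
\[
  \P(y \in S(R)) \ge \alpha \quad (y \in Y \setminus X), \qquad
  \P(x \in T(R)) \le \beta \quad (x \in X \setminus Y).
\]
The domain $\D$ \emph{admits} an $(\alpha,\beta)$-uniform exchange map if every pair $X, Y \in \D$ has one.
We do not assume that $\D$ is closed under taking subsets.

After $t$ rounds, let $P_t$ be the set of elements known to be active, and let $O_t$ be the set of elements not known to be inactive.
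The \emph{pessimistic} and \emph{optimistic} problems are to maximize $f(X \cap P_t)$ and $f(X \cap O_t)$, respectively, over $X \in \D$.
We denote their optimal values by
\[
  v_t = \opt(P_t), \qquad u_t = \opt(O_t).
\]
Algorithm~\ref{alg:main} repeatedly queries an arbitrary $\eta$-approximate optimistic solution, where $\eta \in (0,1]$.

\begin{algorithm}[ht]
\caption{Query Strategy of \cite{my}}
\label{alg:main}
\begin{algorithmic}[1]
\For{$t = 0, 1, \dots, N-1$}
\State Choose $Y_{t+1} \in \D$ with $f(Y_{t+1} \cap O_t) \ge \eta u_t$.
\State Query the elements of $Y_{t+1}$.
\EndFor
\State Solve the pessimistic problem and return the solution.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that $\D$ admits an $(\alpha,\beta)$-uniform exchange map, and consider either of the following cases.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Linear objective case:} $f$ is monotone linear, and $\lambda = \max\{\alpha,\beta\}$.
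\item \emph{Submodular objective case:} $f$ is monotone submodular, and $\lambda = \alpha+\beta$.
\end{enumerate}
If $\epsilon, \delta \in (0,1)$ and
\[
  N \ge \frac{\log(1/(\epsilon\delta))}{\alpha\eta\epsilon},
\]
then, with probability at least $1-\delta$, the set queried by Algorithm~\ref{alg:main} has approximation factor $(1-\epsilon)\alpha\eta/\lambda$.
\end{theorem}

This contains the main result of Maehara and Yamaguchi \cite[Lemmas~1.1 and~1.2]{my}, which gives the same factors after
\[
  \frac{16\log(1/\min\{\delta,\epsilon\})}{\alpha\min\{2,\lambda\}\eta\epsilon}
  \ \ge\ \frac{8}{\min\{2,\lambda\}} \cdot \frac{\log(1/(\epsilon\delta))}{\alpha\eta\epsilon}
\]
rounds.
For a matroid, where $\alpha = \beta = p$, the dependence on $p$ improves from $1/p^2$ to $1/p$.
As in the definition~\eqref{eq:factor} and in the proof in \cite{my}, the factor is that of an optimal solution to the last pessimistic problem.
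The remark at the end of Section~\ref{sec:proof} covers an approximate last step.

\subsubsection{Proof Idea: Ratio of the Two Optima}

The proof in \cite{my} measures the gap to the omniscient optimum $\opt(A)$.
It turns the expected gain of a round into a probability of success by a reverse Markov inequality, shows that each success shrinks the gap by a fixed factor, and counts the successes by a comparison with a binomial variable and a Chernoff bound.

We follow the ratio $v_t/u_t$ instead.
This ratio is determined by the answers seen so far, lies in $[0,1]$, and never decreases.
For such a process, a lower bound on the expected gain already gives an exponentially small failure probability, so none of the steps above is needed.
The gain is also easy to estimate: one linear lower bound on $f$ accounts for the added and the removed elements at the same time.

The proof is complete in Sections~\ref{sec:prelim} and~\ref{sec:proof} and relies on no outside result.
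Section~\ref{sec:examples} is a supplement, with short arguments for the three applications in \cite{my}; see Table~\ref{tab:main}.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
\toprule
Constraint & Degree of Adaptivity & Linear & Submodular \\ \midrule
$k$-Exchange System ($k \ge 2$) & $O(L/p^{\lceil 1/\epsilon \rceil})$ & $1/(k-1+\epsilon)$ & $1/(k+\epsilon)$ \\
$k$-Intersection System & $O(L/p)$ & $1/k$ & $1/(k+1)$ \\
Knapsack Constraint & $O(L/p)$ & $1/3$ & $1/3$ \\
\bottomrule
\end{tabular}
\caption{Guarantees with probability at least $1-\delta$, where $L = \log(2/(\epsilon\delta))/(\eta\epsilon)$. The approximation factor is $(1-\epsilon)\eta$ times the entry shown.}
\label{tab:main}
\end{table}

\subsection{Other Related Work}

The plan of improving the pessimistic solution by an exchange with the optimistic one is taken from \cite{my}, and for matchings it goes back to \cite{blum,br}.
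Behnezhad and Reyhani~\cite{br} argue with an additive expected gain per round and obtain a guarantee in expectation.
The fact that the pessimistic and optimistic values enclose the omniscient one is used in \cite{my-pip}.
Our two tools are standard.
The linear lower bound is the greedy vector of Edmonds~\cite{edmonds}, and the tail bound is the multiplicative drift argument of Doerr and Goldberg~\cite{dg}; see also the survey~\cite{lengler}.
What we add is the choice of the ratio as the potential, which lets these tools do all the work.
We know of no earlier proof of the theorem other than the one in \cite{my}.

Non-adaptive strategies for general packing problems were studied by Dughmi, Kalayci, and Patel~\cite{dkp}.
Dughmi, Kalayci, and Liu~\cite{dkl} gave near-optimal ones for knapsack and assignment problems with linear objectives.
For recent work on matchings, see \cite{behnezhad,weighted}.

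\section{Preliminaries}
\label{sec:prelim}

A function $f \colon 2^E \to \mathbb{R}_{\ge 0}$ is \emph{monotone} if its marginal values $f(U \cup \{e\}) - f(U)$, $e \notin U$, are nonnegative.
It is \emph{submodular} if they do not increase as $U$ grows, and \emph{linear} if $f(U) = \sum_{e \in U} f(\{e\})$.
For a vector $w$, we write $w(U) = \sum_{e \in U} w_e$.

The first lemma takes the place of \cite[Lemmas~3.1 and 3.3--3.5]{my}, whose submodular part adapts inequalities of Lee, Sviridenko, and Vondr\'ak~\cite{lsv}.

\begin{lemma}[Linear Lower Bound]\label{lem:linear}
Let $f$ be monotone submodular and let $I, J \subseteq E$.
Suppose that a random set $Z \subseteq E$ misses each element of $I$ with probability at most $\beta$, and contains each element of $J \setminus I$ with probability at least $\alpha$.
Then
\[
  \E[f(Z)] - f(I) \ge \alpha f(J) - (\alpha+\beta) f(I).
\]
If $f$ is linear and $Z$ always contains $I \cap J$, then $\alpha+\beta$ can be replaced by $\max\{\alpha,\beta\}$.
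\end{lemma}

\begin{proof}
Order $E$ with $I$ first and $J \setminus I$ next, and let $w_e \ge 0$ be the marginal value of $e$ with respect to the set of all its predecessors.
Adding the elements of any $U \subseteq E$ in this order, we get $f(U) \ge f(\emptyset) + w(U)$ by submodularity, with equality for the initial segments $I$ and $I \cup J$.
Hence
\[
  \E[f(Z)] - f(I) \ge \E[w(Z)] - w(I) \ge \alpha w(J \setminus I) - \beta w(I).
\]
Now use $w(J \setminus I) = f(I \cup J) - f(I) \ge f(J) - f(I)$ and $w(I) \le f(I)$.
In the linear case only elements of $I \setminus J$ can be lost, so the left side is at least
\[
  \alpha f(J \setminus I) - \beta f(I \setminus J)
  = \alpha f(J) - \alpha f(I \cap J) - \beta f(I \setminus J)
  \ge \alpha f(J) - \max\{\alpha,\beta\} f(I). \qedhere
\]
\end{proof}

\begin{lemma}[Drift]\label{lem:drift}
Let $0 \le r_0 \le \dots \le r_N \le 1$ be random variables adapted to a filtration $(\F_t)$, and let $\theta \in (0,1)$ and $d > 0$.
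If $\E[r_{t+1} \mid \F_t] \ge r_t + d$ whenever $t < N$ and $r_t < \theta$, then
\[
  \P(r_N < \theta) \le \frac{e^{-dN}}{1-\theta}.
\]
\end{lemma}

\begin{proof}
Let $\Phi_t = 1 - r_t$ if $r_t < \theta$, and $\Phi_t = 0$ otherwise.
In the first case $\E[\Phi_{t+1} \mid \F_t] \le 1 - r_t - d \le (1-d)\Phi_t$, and in the second case $\Phi_{t+1} = 0$.
Thus $\E[\Phi_{t+1}] \le e^{-d}\,\E[\Phi_t]$, and so $(1-\theta)\,\P(r_N < \theta) \le \E[\Phi_N] \le e^{-dN}$.
\end{proof}

\section{Proof of Main Theorem}
\label{sec:proof}

If $\D$ has only one member, the first round queries it and there is nothing to prove.
Otherwise $Y \setminus X \ne \emptyset$ for some $X, Y \in \D$, and $S(R) \subseteq R$ shows that $\alpha \le p$.

Since $P_t \subseteq P_{t+1} \subseteq A \subseteq O_{t+1} \subseteq O_t$ and $f$ is monotone, we have
\begin{equation}\label{eq:sandwich}
  v_t \le v_{t+1} \le \opt(A) \le u_{t+1} \le u_t.
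\end{equation}
Let $\F_t$ record the first $t$ rounds and, if $t < N$, the choice of $Y_{t+1}$.
Given $\F_t$, the elements not queried in the first $t$ rounds are still active independently with probability $p$.

\subsection{Gain in One Round}

\begin{lemma}\label{lem:round}
For every $t < N$, we have $\E[v_{t+1} \mid \F_t] \ge v_t + \alpha\eta u_t - \lambda v_t$.
\end{lemma}

\begin{proof}
Condition on $\F_t$.
Let $X$ be an optimal pessimistic solution, and put $Y = Y_{t+1}$, $I = X \cap P_t$, and $J = Y \cap O_t$.
Then $f(I) = v_t$ and $f(J) \ge \eta u_t$.

Obtain $B$ from $A$ by resampling the states of the elements queried in the first $t$ rounds.
Then
\begin{equation}\label{eq:resample}
  B \text{ is $p$-random} \qquad\text{and}\qquad B \cap J \subseteq P_{t+1},
\end{equation}
because all of $J$ is queried in round $t+1$, and the resampled elements of $J$ are already known to be active.
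Apply the exchange map between $X$ and $Y$ to $R = B \cap (Y \setminus X)$, and let
\[
  Z = \bigl((X \cup S(R)) \setminus T(R)\bigr) \cap P_{t+1}.
\]
The exchanged set is feasible, so $v_{t+1} \ge f(Z)$.
We check the hypotheses of Lemma~\ref{lem:linear}, using \eqref{eq:resample} and the fact that $T(R)$ is disjoint from $Y \supseteq J$.
\begin{itemize}
\item An element of $I$ is missing from $Z$ only if it lies in $T(R)$. This has probability at most $\beta$, and never happens in $I \cap J$.
\item An element of $J \setminus X$ lies in $Z$ whenever it lies in $S(R) \subseteq B$. This has probability at least $\alpha$.
\item An element of $J \cap X$ lies in $Z$ whenever it lies in $B$. This has probability $p \ge \alpha$.
\end{itemize}
Therefore $\E[f(Z)] \ge f(I) + \alpha f(J) - \lambda f(I) \ge v_t + \alpha\eta u_t - \lambda v_t$.
\end{proof}

\subsection{Growth of the Ratio}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
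Let $r_t = v_t/u_t$, where $0/0 = 1$, and let $\theta = (1-\epsilon)\alpha\eta/\lambda \le 1-\epsilon$.
By \eqref{eq:sandwich}, the sequence $r_t$ is nondecreasing and lies in $[0,1]$.
If $r_t < \theta$, then $u_t > 0$ and $r_{t+1} \ge v_{t+1}/u_t$, so Lemma~\ref{lem:round} gives
\[
  \E[r_{t+1} \mid \F_t] \ge r_t + \alpha\eta - \lambda r_t \ge r_t + \alpha\eta\epsilon.
\]
By Lemma~\ref{lem:drift}, $\P(r_N < \theta) \le e^{-\alpha\eta\epsilon N}/\epsilon \le \delta$.
Outside this event, $\opt(A \cap Q) = v_N \ge \theta u_N \ge \theta \cdot \opt(A)$.
\end{proof}

The same proof works when the elements are independently active with probabilities $p_e \ge p$: keep each unqueried active element $e$ in $B$ only with probability $p/p_e$.

\medskip\noindent
\emph{Remark.}
The pseudocode in \cite{my} solves the last pessimistic problem only $\eta$-approximately, while the proof there takes an optimal solution.
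With the approximate last step, Theorem~\ref{thm:main} gives the factor $(1-\epsilon)\alpha\eta^2/\lambda$ for the returned set.
The second $\eta$ cannot be dropped in general.
Let $\D = \{X : |X| \le 3\}$, for which $\alpha = \beta = p$ (Lemma~\ref{lem:matroid}), and let $\eta = 1/3$.
Take $n \ge 3N$ elements of weight $1$ and $n$ elements of weight $3$.
Every round may query three new elements of weight $1$, and the last step may then return a set of value at most $1$.
As $n \to \infty$, we have $\opt(A) = 9$ with probability tending to $1$.
The ratio is then at most $1/9 = \eta^2$, which is less than $(1-\epsilon)\eta/2$ for $\epsilon < 1/3$.

\section{Examples}
\label{sec:examples}

We now revisit the three kinds of constraints considered in \cite{my}.

\subsection{Exchange System}

A family $\D$ closed under taking subsets is a \emph{$k$-exchange system}~\cite{fnsw} if, for all $X, Y \in \D$, there is a bipartite graph between $X \setminus Y$ and $Y \setminus X$ of maximum degree at most $k$ such that $(X \cup S) \setminus \Gamma(S) \in \D$ for all $S \subseteq Y \setminus X$.
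Here $\Gamma(S)$ is the set of neighbors of $S$.
The matchings of a graph form a $2$-exchange system.

The next lemma is proved in \cite[Lemma~4.1]{my}, with $\alpha = p^h/h$, from a theorem of \cite{fnsw} on labeled paths.
We use only K\"onig's theorem~\cite{konig}, which says that the edges of a $k$-regular bipartite multigraph split into $k$ perfect matchings.
This reduces the task to cutting alternating cycles into short pieces, as is done for matchings in \cite{br}.

\begin{lemma}\label{lem:exchange}
For integers $k \ge 2$ and $h \ge 1$, a $k$-exchange system admits an $(\alpha,\beta)$-uniform exchange map with $\alpha = p^h/\min\{h,2\}$ and $\beta = (k-1+1/h)\alpha$.
\end{lemma}

\begin{proof}
Extend the bipartite graph to a $k$-regular bipartite multigraph by adding dummy vertices and edges.
Two edge-disjoint perfect matchings partition its vertices into cycles, possibly of length two.
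Call the vertices on the side of $Y$ the \emph{$Y$-vertices}, and add each dummy $Y$-vertex to $R$ independently with probability $p$.

Orient each cycle.
On a cycle with $m$ $Y$-vertices, put $\ell = \min\{m,h\}$ and, starting from a uniformly random $Y$-vertex, mark off $\lfloor m/\ell \rfloor$ successive blocks of $\ell$ consecutive $Y$-vertices.
Each $Y$-vertex lies in a block with probability $q = \ell\lfloor m/\ell \rfloor/m \ge 1/\min\{h,2\}$.
Accept each block contained in $R$ with probability $\alpha/(qp^\ell) \le 1$.
The union $W$ of all accepted blocks contains each $Y$-vertex with probability exactly $\alpha$.
Let $S(R)$ be $W$ without the dummies, and let $T(R) = \Gamma(S(R))$ in the original graph.

Fix $x \in X \setminus Y$, with predecessor $y$ and successor $y'$ on its cycle.
The event that $y \notin W$ and $y' \in W$ is impossible if $m \le h$.
If $m > h$, it requires $y'$ to be the first vertex of an accepted block, which has probability $\alpha/h$.
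Hence $W$ meets $\{y,y'\}$ with probability at most $\alpha + \alpha/h$.
The other $k-2$ edges at $x$ contribute at most $\alpha$ each, so $\P(x \in T(R)) \le \beta$.
\end{proof}

Taking $h = \lceil 1/\epsilon \rceil$ and applying Theorem~\ref{thm:main}, we obtain the following.

\begin{corollary}
On a $k$-exchange system with $k \ge 2$, any $N \ge 2\log(1/(\epsilon\delta))/(p^{\lceil 1/\epsilon \rceil}\eta\epsilon)$ gives, with probability at least $1-\delta$, the factor $(1-\epsilon)\eta/(k-1+\epsilon)$ in the linear case and $(1-\epsilon)\eta/(k+\epsilon)$ in the submodular case.
\end{corollary}

\subsection{Matroid and Matroid Intersection}

A \emph{$k$-intersection system} is the family of common independent sets of $k$ matroids.
The next lemma is derived in \cite[Lemmas~4.3--4.5]{my} from the generalized Rota exchange property of \cite{lsv}.
It also follows from Lemma~\ref{lem:linear} by a duality argument of the kind used for contention resolution schemes~\cite{cvz}.

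\begin{lemma}\label{lem:matroid}
The independent sets of a matroid admit a $(p,p)$-uniform exchange map, and so do its bases.
For $k$-intersection systems there is a $(p,pk)$-uniform exchange map.
\end{lemma}

\begin{proof}
We take $S(R) = R$.
For a single matroid, contract $X \cap Y$, so that $X$ and $Y$ become disjoint, and let $\rho$ be the rank function.
Given weights $w \ge 0$ on $X$, extend $R$ greedily by the elements of $X$ in order of nonincreasing weight, and let $T(R)$ be the set of rejected elements.
The result is independent, and it is a base if $X$ is.

For an initial segment $U$ of this order, Lemma~\ref{lem:linear} with $(\alpha,\beta) = (p,0)$ gives $\E[\rho(U \cup R)] \ge (1-p)|U| + p|Y|$.
Hence
\[
  \E\bigl[|T(R) \cap U|\bigr] = \E\bigl[|U| + |R| - \rho(U \cup R)\bigr] \le p|U|.
\]
Since $w$ is a nonnegative combination of indicators of initial segments, $\E[w(T(R))] \le p\,w(X)$.
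Such an order exists for every $w$, so by the minimax theorem for finite zero-sum games, some distribution over orders has $\P(x \in T(R)) \le p$ for all $x \in X$.
For $k$ matroids, remove the union of the $k$ sets $T(R)$.
\end{proof}

\begin{corollary}
On a $k$-intersection system, any $N \ge \log(1/(\epsilon\delta))/(p\eta\epsilon)$ gives, with probability at least $1-\delta$, the factor $(1-\epsilon)\eta/k$ in the linear case and $(1-\epsilon)\eta/(k+1)$ in the submodular case.
\end{corollary}

\subsection{Knapsack Constraint}

Let $\D = \{X \subseteq E : c(X) \le 1\}$, where all sizes $c_e$ are positive.
The factors stated in \cite[Section~4.3]{my} are $(1-\epsilon)/5$ in the linear case, where $\eta$ can be taken close to $1$, and $(1-\epsilon)\eta/(4+2\eta)$ in the submodular case.
The argument there separates heavy and light items and relaxes the notion of an exchange map.
We avoid both steps by charging a price per unit of size, a device familiar from prophet inequalities~\cite{dfkl}.

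\begin{theorem}
Let $f$ be monotone submodular, let $\D$ be a knapsack constraint, and let $\epsilon,\delta \in (0,1)$.
If $N \ge 2\log(2/\delta)/(p\eta\epsilon)$, then the set queried by Algorithm~\ref{alg:main} has approximation factor $\theta = (1-\epsilon)\eta/3$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $r_t = 1$ if $v_t \ge \theta u_t$, and otherwise let
\[
  r_t = \max_{U \subseteq P_t} \left( \frac{f(U)}{2u_t} - \theta c(U) \right) \ge 0.
\]
Suppose that $v_t < \theta u_t$.
Every queried element has size at most $1$, so an infeasible $U \subseteq P_t$ can be partitioned into feasible sets.
Take such a partition with the least number $m \ge 2$ of parts.
Any two parts have total size greater than $1$, so $m < 2c(U)$.
As $f$ is subadditive, $f(U) \le m v_t < 2\theta c(U) u_t$.
The maximum is therefore attained at a feasible set $I$, and $r_t \le v_t/(2u_t) < \theta$.
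Thus $r_t < \theta$ exactly when $v_t < \theta u_t$.
By \eqref{eq:sandwich} and $P_t \subseteq P_{t+1}$, the sequence $r_t \in [0,1]$ is nondecreasing.

Still assuming $v_t < \theta u_t$, condition on $\F_t$.
Take $J = Y_{t+1} \cap O_t$ and $B$ as in \eqref{eq:resample}, and let $Z = I \cup (B \cap J) \subseteq P_{t+1}$.
Then $r_{t+1} \ge f(Z)/(2u_t) - \theta c(Z)$; this also holds when $r_{t+1} = 1$, since $f(Z) \le f(I) + f(J) \le 2u_t$.
We have $\E[c(Z)] \le c(I) + p$, and Lemma~\ref{lem:linear} with $(\alpha,\beta) = (p,0)$ gives $\E[f(Z)] \ge f(I) + p(\eta-\theta)u_t$.
Hence
\[
  \E[r_{t+1} \mid \F_t] \ge r_t + \frac{p(\eta-\theta)}{2} - p\theta = r_t + \frac{p\eta\epsilon}{2}.
\]
By Lemma~\ref{lem:drift}, $\P(v_N < \theta u_N) \le 2e^{-p\eta\epsilon N/2} \le \delta$, and $u_N \ge \opt(A)$ completes the proof.
\end{proof}

\end{document}
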